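# On the Dimension of the Support in Revenue Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller sees $n$ samples of a buyer's value and posts a price. Hanneke, Kalavasis, Moran and Velegkas showed that, for a fixed distribution with an optimal price, the expected revenue gap can be made almost exponentially small if the support is closed and discrete. On an interval, the optimal rate is $o(n^{-1/2})$. We ask which notion of the size of the support governs learning between these extremes.

The answer is fractal dimension. Suppose that values lie in a known closed set $X$, and measure the gap that a learner sustains from sample size $n$ onward. The optimal rate is $n^{-1/2}(\log n)^{-1-1/(2\kappa)}$, up to an arbitrarily small power of $\log n$. Here $\kappa$ is the *packing* dimension of $X$ if the rate must hold at almost all sample sizes, and the *Hausdorff* dimension if it must hold at infinitely many. If the set is unknown, the upper and lower *box* dimensions take over these roles. In that case, supports with a single accumulation point already force the same exponent as an interval.

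## 1 Introduction

How much data a seller needs depends on which values the buyer can have. Hanneke, Kalavasis, Moran and Velegkas [HKMV26] made this precise by studying learning curves, in which the distribution stays fixed while the sample grows. They treat finite, closed discrete, bounded and arbitrary supports. Many sets, such as Cantor sets, lie between a discrete set and an interval. This suggests the following question.

> *Which measure of the size of a set of values determines how fast one can learn to price on it?*

At first the answer seems to be none: we show that all uncountable closed sets have the same optimal universal rate. However, a universal rate is decided by the worst sample sizes, and these can be very sparse. The geometry of the set appears once we look at the rest of the curve.

### 1.1 Learning Curves at Typical and Favorable Sample Sizes

For a distribution $\mathcal D$ on $\mathbb R_+$, write
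$$q(p)=\Pr_{v\sim\mathcal D}[v\ge p],\qquad r(p)=p\,q(p),\qquad \mathrm{opt}=\sup_p r(p).$$
A learner is a sequence $(t_n)$ of measurable, possibly randomized maps from $n$ samples to a price. Its learning curve is $\epsilon_n=\mathrm{opt}-\mathbb E\,r(t_n)$. For a nonempty closed set $X\subseteq\mathbb R_+$, let $\mathbb D(X)$ be the class of distributions supported in $X$ whose optimal revenue is finite and attained. If $X$ is compact, this is every distribution on $X$.

A curve can dip by luck. On $[0,1]$, a learner that ignores its data and cycles through finer and finer grids has gap $O(1/n)$ infinitely often. We therefore use the *sustained gap*
$$\bar\epsilon_n=\sup_{m\ge n}\epsilon_m .$$
Thus $\bar\epsilon_n\le\varepsilon$ says that $n$ or more samples suffice for accuracy $\varepsilon$ on $\mathcal D$. We study the inequality
$$\bar\epsilon_n\le n^{-1/2}(\log n)^{-\beta}. \tag{1}$$
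A statement holds for *almost all* $n$ if its set $E$ of exceptions has logarithmic density zero, that is, $\sum_{n\in E,\,n\le N}1/n=o(\log N)$.

**Definition (Learning Exponents).** Let $\beta_{\rm aa}(X)$ be the supremum of all $\beta$ for which some learner satisfies (1) for almost all $n$, under every $\mathcal D\in\mathbb D(X)$. Define $\beta_{\rm io}(X)$ in the same way with "infinitely many $n$".

The learner may depend on $X$, and the good sample sizes may depend on $\mathcal D$. Our proofs give the same exponents if one uses $\epsilon_n$ itself and plots the curve only at $n=2,4,8,\dots$.

### 1.2 Main Results

**Result I.** Rates that must hold at every sample size do not distinguish between uncountable sets.

**Theorem 1 (All Sample Sizes).** One learner has $\epsilon_n=o(n^{-1/2})$ for every $\mathcal D\in\mathbb D(\mathbb R_+)$. Conversely, let $X$ be closed and uncountable, and let $R(n)=o(n^{-1/2})$. For every learner, some $\mathcal D\in\mathbb D(X)$ has $\epsilon_n\ge R(n)$ infinitely often.

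**Result II.** Our main theorem determines both exponents for every closed set. Put
$$\Gamma(\kappa)=1+\frac1{2\kappa},\qquad \Gamma(0)=\infty,$$
and write $\dim_{\rm P}$ and $\dim_{\rm H}$ for packing and Hausdorff dimension.

**Theorem 2 (Known Set of Values).** For every nonempty closed $X\subseteq\mathbb R_+$,
$$\beta_{\rm aa}(X)=\Gamma(\dim_{\rm P}X)\qquad\text{and}\qquad\beta_{\rm io}(X)=\Gamma(\dim_{\rm H}X).$$

Both exponents are $3/2$ on an interval, and both are $1+\frac{\log3}{2\log2}\approx1.79$ on the middle-thirds Cantor set. On a compact set of Hausdorff dimension $0$ and packing dimension $1$, they are $3/2$ and $\infty$.

**Result III.** Must the learner be told $X$? A single parameter-free learner adapts to the box dimensions of the actual support.

**Theorem 3 (Unknown Support).** The learner of Theorem 1 has the following properties for every $\mathcal D\in\mathbb D(\mathbb R_+)$, where $S$ is the support of $\mathcal D$.

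1. If $\beta<\Gamma(\overline{\dim}_{\rm B}S)$, then (1) holds for almost all $n$.
2. If $\beta<\Gamma(\underline{\dim}_{\rm B}S)$, then (1) holds for infinitely many $n$.

Neither exponent can be improved over the class of supports of box dimension at most $\kappa$. To see this, apply Theorem 2 to a self-similar set whose four dimensions all equal $\kappa$.

**Result IV.** Countable sets have Hausdorff and packing dimension zero, so their exponents are infinite when they are known. No learner can adapt to these two dimensions.

**Theorem 4 (One Accumulation Point).** For every learner there is a distribution on $[0,1]$ whose support has at most one accumulation point, and for which
$$\bar\epsilon_n\ge n^{-1/2}(\log n)^{-3/2-o(1)}\qquad\text{for all large }n .$$

**Summary of the Results.** The optimal exponent in (1) is $1+1/(2\kappa)$, where $\kappa$ is given by the following table. The first row is exact for each set. The second is exact over all supports of dimension at most $\kappa$.

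| | Almost all $n$ | Infinitely many $n$ |
|---|---|---|
| Set of values known | packing dimension | Hausdorff dimension |
| Support unknown | upper box dimension | lower box dimension |

**Comparison with Universal Rates.** For bounded supports, [HKMV26] prove an upper bound of $o(n^{-1/2})$ with an unspecified saving, and a lower bound along a subsequence. Theorem 2 identifies the typical saving on an interval as $(\log n)^{3/2}$, with a lower bound on $\bar\epsilon_n$ at every large $n$. For $\mathbb D(\mathbb R_+)$, they achieve every rate in $\omega(n^{-1/2})$. Theorem 1 improves this to the optimal $o(n^{-1/2})$.

### 1.3 Technical Overview

We call the sample size $2^j$ *scale* $j$.

**Lower Bound Constructions.** Start from a flat revenue curve and split the prices into $N$ groups. At a given scale, the learner chooses some group with probability at least $1/N$. Lower the revenue on that group, with ramps of width $\rho$ at its sides. A dent of depth about $\sqrt{\rho/n}$ is hard to detect, and it costs the learner about $\sqrt{\rho/n}/N$.

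This can be repeated for about $N$ scales before the optimal prices run out, so $N\approx\log n$. A set of dimension $\kappa$ has room for ramps of width $N^{-1/\kappa}$, which gives the exponent $\Gamma(\kappa)$. Packing dimension provides this room during occasional long stretches of scales. A Frostman measure provides it at every scale.

**Algorithmic Constructions and Analyses.** Our learner descends a tree of price intervals by exponential weights. It enters the $k$-th best child with probability $O(1/k)$, however close the competitors are.

Suppose that $N$ intervals of length $w$ cover the relevant prices. Each comparison above these intervals matters at only a few scales. Before those scales its stakes are negligible, and after them it is decided correctly. All comparisons below these intervals together contribute about $\sqrt w$ to $\sum_j2^{j/2}\epsilon_{2^j}$. Hence the gap is at most about $\sqrt{w/n}/N$ at all but about $N$ scales. The four dimensions correspond to four ways of supplying such covers.

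### 1.4 Takeaways and Open Questions

Sets with the same universal rate can have different learning curves, and knowing the set can change the exponent from $3/2$ to $\infty$. We determine the exponents, but not the remaining factors of $(\log n)^{o(1)}$. It would also be interesting to find the geometric quantity that governs empirical revenue maximization (ERM) on a given set, and to treat several buyers.

### 1.5 Related Work

**Revenue Maximization.** The model and the question of support geometry come from [HKMV26]. So does the plan of repeating a local perturbation to build one hard distribution. Work on sample complexity, such as [CR14, HMR15, JTWZ26], gives bounds that are uniform over a class of distributions.

**Learning Curves.** Lower bounds for a fixed distribution were developed in [AL98, BHMvHY21]. Hanneke and Moran [HM26] characterize the classes with agnostic rate $o(n^{-1/2})$ using infinite trees. Theorem 1 is a pricing counterpart of that characterization.

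**Dimension.** The closest precedent for Theorem 2 is due to Kleinberg, Slivkins and Upfal [KSU19]. They characterize the polynomial regret exponent of Lipschitz bandits by a localized covering dimension, and they prove dichotomies between countable and uncountable spaces. Our packing argument uses a similar localization, although here the dimension affects only the logarithmic term. The pairing of Hausdorff dimension with occasional success, and of packing dimension with eventual success, is familiar from betting characterizations of dimension [L03, AHLM07].

**Techniques.** Hierarchical exponential weights appear in algorithmic chaining [CGGG17]. Harmonic bounds of the form $1/k$ are classical in online algorithms [BLS92].

## 2 Roadmap

Section 3 collects definitions and tools. Section 4 proves the upper bounds, and Section 5 proves the lower bounds. Appendix A proves a concentration inequality.

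## 3 Formal Definitions and Tools

### 3.1 Dimensions

The *cells of level* $d\ge1$ are the intervals $[(i-1)/d!,\,i/d!]$ for $1\le i\le d!$. Each contains $d+1$ cells of the next level. For nonempty $S\subseteq[0,1]$, let $N_d(S)$ count the level-$d$ cells that meet $S$.

The upper and lower box dimensions of $S$ are the limsup and liminf of $\log N_d(S)/\log d!$. These agree with the usual definitions because $\log(d+1)!/\log d!\to1$. Other bounded sets are handled by scaling. For unbounded sets we take the supremum over bounded subsets.

We use the following standard facts [BP17].

- $\dim_{\rm H}X$ is the infimum of those $\kappa$ for which $X$ has countable interval covers with $\sum_i|U_i|^\kappa$ arbitrarily small.
- $\dim_{\rm P}X$ is the infimum of $\sup_k\overline{\dim}_{\rm B}Z_k$ over countable covers of $X$ by compact sets $Z_k$.
- For both of these dimensions, the dimension of a countable union is the supremum of the dimensions. Also $\dim_{\rm H}\le\dim_{\rm P}\le1$.
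- *Frostman's lemma.* If $F$ is compact and $0<\kappa<\dim_{\rm H}F$, there are a probability measure $\nu$ on $F$ and a constant $C$ with $\nu(U)\le C|U|^\kappa$ for all intervals $U$.

### 3.2 Statistical Tools

Let $\hat r$ be the empirical revenue curve. Both $r$ and $\hat r$ are upper semicontinuous, so for nonempty compact $A$ we may define $V(A)=\max_A r$ and $\hat V(A)=\max_A\hat r$. We assume $\mathrm{opt}>0$, since otherwise every price is optimal. Every optimal price then lies in the support.

Put $\gamma_n=\sqrt{\log n/n}$. By the DKW inequality [M90], with probability at least $1-2n^{-2}$,
$$|\hat r(p)-r(p)|\le p\gamma_n\qquad\text{for all }p. \tag{2}$$
We also need a local estimate, proved in Appendix A.

**Lemma 5 (Local Concentration).** Let $\mathcal D$ be supported in $[0,1]$. Let $I\subseteq[0,1]$ be an interval of length $w>0$, let $x\in I$, and let $\delta\ge0$. Suppose $r\le r(x)-\delta$ on a nonempty compact set $A\subseteq I$. If $\hat r$ uses $m\ge2^{14}/w$ samples and $T=\sqrt{w/m}$, then
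$$\mathbb E\exp\big((\hat V(A)-\hat r(x))/T\big)\le C_0e^{-\delta/(2T)},$$
where $C_0\ge1$ is an absolute constant.

The next lemma prefers early candidates, as does the structural ERM of [HKMV26].

**Lemma 6 (Selection).** Let $Z_1,Z_2,\dots\subseteq\mathbb R_+$ be nonempty compact sets. There is an estimator $\hat k$ with the following property. If $\mathcal D\in\mathbb D(\mathbb R_+)$ and $Z_{k^*}$ is the first set containing an optimal price, then $\Pr[\hat k\ne k^*]=O_{\mathcal D}(n^{-2})$.

*Proof.* Let $\hat k$ be the least $k\le n$ with $\hat V(Z_k)\ge\hat V([0,\log n])-n^{-1/4}$, or $1$ if there is none. For large $n$, the sets $Z_1,\dots,Z_{k^*}$ lie in $[0,\log n]$, where the error in (2) is $o(n^{-1/4})$. On that event $Z_{k^*}$ passes the test. Each earlier set has $V(Z_k)<\mathrm{opt}$, so it fails for large $n$. ∎

**Reduction to $[0,1]$.** Apply Lemma 6 with $Z_k=[0,k]$. It finds the least positive integer $H$ for which $[0,H]$ contains an optimal price. Replace each sample $v$ by $\min\{v,H\}/H$, run a learner for $[0,1]$, and multiply its price by $H$.

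The resulting gap is at most $H$ times that learner's gap, plus $O_{\mathcal D}(n^{-2})$. The transformation increases none of the four dimensions. It therefore suffices to prove all upper bounds on $[0,1]$.

## 4 Upper Bounds

### 4.1 The Zooming Algorithm

Fix a nonempty compact set $Z\subseteq[0,1]$ of allowed prices. The *children* of a cell are those of its next-level subcells that meet $Z$.

> **The Algorithm $\mathrm{Zoom}(Z)$**
>
> 1. Let $L$ be the least positive integer with $L!\ge n^{2/3}$. Start at $I=[0,1]$.
> 2. For $d=1,\dots,L-1$, take a fresh batch of $m_d=\lfloor n2^{-d}\rfloor$ samples and set $T_d=(m_d\,d!)^{-1/2}$. Replace $I$ by a child $J$, chosen with probability proportional to $\exp(\hat V(J\cap Z)/T_d)$.
> 3. **Return** $\min(I\cap Z)$.

Since $2^L=n^{o(1)}$, we have $m_d/d!\ge n^{1/3-o(1)}$ for all $d<L$. So Lemma 5 applies at every step once $n$ exceeds an absolute constant, which we assume from now on. For smaller $n$, return $\min Z$.

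For a child $J$ of $I$, define its *loss* by $\delta(J)=V(I\cap Z)-V(J\cap Z)$. Let $k(J)$ be its rank among the children of $I$ in order of increasing loss, with ties broken in a fixed way. Neither quantity depends on $n$.

**Lemma 7 (One Step).** Given that the algorithm is at a level-$d$ cell $I$, it moves to the child $J$ with probability at most
$$C_0\min\{1/k(J),\ e^{-\delta(J)/(2T_d)}\}.$$

*Proof.* Let $W_J=\exp(\hat V(J\cap Z)/T_d)$ and $k=k(J)$. For a child $J'$ of rank at most $k$, apply Lemma 5 with $A=J\cap Z$ and with $x$ a best price in $J'\cap Z$. This gives
$$\mathbb E[W_J/W_{J'}]\le C_0\exp\big(-(\delta(J)-\delta(J'))/(2T_d)\big)\le C_0 .$$
Taking $J'$ of rank one proves the exponential bound. For the other bound, take expectations in the harmonic–arithmetic mean inequality
$$\frac{W_J}{\sum_{k(J')\le k}W_{J'}}\le\frac1{k^2}\sum_{k(J')\le k}\frac{W_J}{W_{J'}}. \qquad ∎$$

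Let $\Pi(I)$ be the product of $1/k(J)$ over the non-root cells $J$ on the path to $I$, including $I$. The algorithm visits a level-$d$ cell $I$ with probability at most $C_0^{d-1}\Pi(I)$. Summing harmonic series level by level gives
$$\sum_{I\text{ of level }d}\Pi(I)\le(1+\log d)^d. \tag{3}$$

Put $b_d=(2^{d+3}/d!)^{1/2}\le4$, so that $2T_d\le b_d/\sqrt n$. For nonempty compact $S\subseteq Z$, define
$$R_S(n)=n^{-2/3}+\sum_{d\ge1}\ \sum_{\substack{I\text{ of level }d\\ I\cap S\ne\emptyset}}\ \sum_{J\text{ child of }I}C_0^d\,\Pi(I)\,\delta(J)\,e^{-\delta(J)\sqrt n/b_d}.$$
This function is nonincreasing in $n$. By Lemma 7, the triple sum bounds the expected total loss of the steps taken from cells that meet $S$. The final rounding loses at most $1/L!\le n^{-2/3}$, because $r(p')-r(p)\le p'-p$ for $p\le p'$. The losses telescope, so
$$V(Z)-\mathbb E\,r(\mathrm{Zoom}(Z))\le R_Z(n). \tag{4}$$

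The next lemma shows that one economical cover gives a long stretch of mostly good scales.

**Lemma 8 (Counting Bad Scales).** Let $\theta_j=2^{j/2}R_S(2^j)$.

1. The sum $\sum_{j\ge1}\theta_j$ is at most an absolute constant.
2. Fix $\kappa\in(0,1]$ and $0<\beta<\Gamma(\kappa)$. There are positive integers $K_d$, depending only on $\kappa$ and $\beta$, with $K_{d+1}/K_d\to\infty$ and the following property. If $N_d(S)\le(d!)^\kappa$, then all but $o(K_d)$ of the scales $j\le K_{d+1}$ satisfy $\theta_j\le j^{-\beta}$. The $o(\cdot)$ is as $d\to\infty$, uniformly in $\mathcal D$, $Z$ and $S$.

*Proof.* Let $\varphi(y)=ye^{-y}\le\min\{y,1/y\}$. A pair $(I,J)$ with $I$ of level $i$ contributes
$$C_0^i\,\Pi(I)\,b_i\,\varphi\big(2^{j/2}\delta(J)/b_i\big) \tag{5}$$
to $\theta_j$. The sum $\sum_j\varphi(2^{j/2}y)$ is bounded uniformly in $y\ge0$. By (3), the total contribution of all levels $i\ge d$ to $\sum_j\theta_j$ is therefore at most
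$$C\sum_{i\ge d}(i+1)\,C_0^i\,(1+\log i)^i\,b_i=(d!)^{-1/2+o(1)}. \tag{6}$$
Convergence of this series for $d=1$ proves the first claim.

For the second claim, choose $\xi>0$ with $\beta(\kappa+2\xi)<\kappa+1/2$, and set $K_d=\lceil(d!)^{\kappa+2\xi}\rceil$. Write $M=d!$ and $\tau=M^{-\kappa-1/2}$. Split $\theta_j$ into three parts.

- *The rounding term* is $2^{-j/6}$. It exceeds $\tau$ at $O(\log M)$ scales.
- *The levels $i\ge d$* contribute more than $\tau$ at no more than $M^{\kappa+o(1)}$ scales, by (6).
- *The levels $i<d$* contain at most $d^2M^\kappa$ pairs, since $N_i(S)\le N_d(S)$. A term (5) can exceed $\tau/(d^2M^\kappa)$ only if the argument of $\varphi$ lies between $M^{-O(1)}$ and $M^{O(1)}$. This happens at $O(\log M)$ scales. So these levels also contribute more than $\tau$ at no more than $M^{\kappa+o(1)}$ scales.

Hence $\theta_j\le3\tau$ outside a set of $M^{\kappa+o(1)}=o(K_d)$ scales. Finally, $K_{d+1}=M^{\kappa+2\xi+o(1)}$, so $3\tau\le K_{d+1}^{-\beta}$ for large $d$. ∎

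**Corollary 9.** Suppose a learning curve satisfies $\epsilon_n\le R_S(n)+O(n^{-2})$. Then $\epsilon_n=o(n^{-1/2})$. Moreover, (1) holds for almost all $n$ if $\beta<\Gamma(\overline{\dim}_{\rm B}S)$, and for infinitely many $n$ if $\beta<\Gamma(\underline{\dim}_{\rm B}S)$.

*Proof.* For $2^j\le n<2^{j+1}$, monotonicity of $R_S$ gives $\sqrt n\,\bar\epsilon_n\le\sqrt2\,\theta_j+O(2^{-j})$. This tends to zero by Lemma 8(1).

For the other claims, we may assume $\beta>0$. Choose $\kappa\in(0,1]$ with $\beta<\Gamma(\kappa)$, where either $\kappa$ exceeds the relevant dimension or $\kappa=1$. Then $N_d(S)\le(d!)^\kappa$ holds for all large $d$ in the first case, and for infinitely many $d$ in the second.

Apply Lemma 8(2) with an exponent slightly larger than $\beta$, which absorbs constant factors. The good scales have density one in the first case and are infinite in number in the second. A set of dyadic blocks of density one contains almost all $n$. ∎

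### 4.2 Unknown Support

*Proof of Theorem 3 and of the upper bound in Theorem 1.* Run $\mathrm{Zoom}([0,1])$, and let $S$ be the support. By Corollary 9, it suffices to show that steps from cells disjoint from $S$ lose $O_{\mathcal D}(n^{-2})$ in expectation.

Call a step from level $d$ *large* if it loses at least $\mathrm{opt}/(2(d+1)!)$. By Lemma 7, the probability that some step is large is at most
$$\sum_{d<L}C_0(d+1)\exp\Big(-\frac{\mathrm{opt}\sqrt{m_d/d!}}{4(d+1)}\Big)\le\exp(-n^{1/6-o(1)}).$$

Suppose no step is large. Since $\sum_{d\ge1}1/(d+1)!<1$, every visited cell $I$ has $V(I)\ge\mathrm{opt}/2$. If such a cell has level $d$ and misses $S$, then $q$ is constant on it and at least $\mathrm{opt}/2$. Its rightmost child has loss zero, and moving to any other child would be a large step. So the step from $I$ loses nothing. ∎

### 4.3 Packing Dimension

*Proof that $\beta_{\rm aa}(X)\ge\Gamma(\dim_{\rm P}X)$.* Let $X\subseteq[0,1]$ and $\beta<\Gamma(\dim_{\rm P}X)$. Cover $X$ by nonempty compact sets $Z_k\subseteq[0,1]$ with $\beta<\Gamma(\overline{\dim}_{\rm B}Z_k)$ for every $k$. Run $\mathrm{Zoom}(Z_{\hat k})$, with $\hat k$ from Lemma 6. By (4), $\epsilon_n\le R_{Z_{k^*}}(n)+O_{\mathcal D}(n^{-2})$. Now apply Corollary 9. ∎

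### 4.4 Hausdorff Dimension

A Hausdorff cover uses intervals of many lengths. We give each length its own period of sample sizes.

*Proof that $\beta_{\rm io}(X)\ge\Gamma(\dim_{\rm H}X)$.* Let $X\subseteq[0,1]$. If $\dim_{\rm H}X=1$, Section 4.3 applies. Otherwise fix $\dim_{\rm H}X<\kappa'<\kappa<1$ and $0<\beta<\Gamma(\kappa)$.

**The cover.** For each $k\ge1$, cover $X$ by intervals $U\subseteq[0,1]$ of positive length with $\sum|U|^{\kappa'}\le2^{-k}$. Pool these covers, and assign $U$ to the level $d$ with $1/(d+1)!<|U|\le1/d!$.

At most $((d+1)!)^{\kappa'}$ intervals are assigned to level $d$. Let $Z_d$ be the union of their closures together with the point $0$. Then $N_d(Z_d)\le(d!)^\kappa$ for large $d$. Every point of $X$ lies in infinitely many of the sets $Z_d$.

**The learner.** Take $K_d$ from Lemma 8. For large $d$ and $2^{K_d}\le n<2^{K_{d+1}}$, test whether
$$\hat V(Z_d)\ge\hat V([0,1])-2\gamma_n.$$
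If so, run $\mathrm{Zoom}(Z_d)$. Otherwise return a maximizer of $\hat r$.

**Analysis.** On the event (2), passing the test implies $V(Z_d)\ge\mathrm{opt}-4\gamma_n$, and a maximizer of $\hat r$ loses at most $2\gamma_n$. By (4) and Lemma 8(1),
$$\epsilon_n=O(\gamma_n)\qquad\text{for all large }n. \tag{7}$$

For infinitely many $d$, the set $Z_d$ contains an optimal price. For such $d$ the test passes on the event (2), so $\epsilon_n\le R_{Z_d}(n)+2n^{-2}$ throughout the period. If $d$ is large, then $K_{d+1}\ge4K_d$, and Lemma 8(2) supplies a scale $j\in[K_d,2K_d]$ with $R_{Z_d}(2^j)\le2^{-j/2}j^{-\beta}$.

Use this bound for $2^j\le n<2^{K_{d+1}}$, and use (7) for larger $n$. We obtain
$$\bar\epsilon_{2^j}\le2^{-j/2}j^{-\beta}+O(\sqrt j\,2^{-j}).$$
So (1) holds infinitely often with any exponent below $\beta$. Let $\beta\uparrow\Gamma(\kappa)$ and $\kappa\downarrow\dim_{\rm H}X$. ∎

## 5 Lower Bounds

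Fix an arbitrary learner throughout this section.

### 5.1 Construction of the Hard Distributions

**Dents.** Fix $0\le y_0<r_0<a<b$. A *dent* is a function $\psi:[a,b]\to[0,\infty)$ that has a zero and Lipschitz constant at most $\eta$. Define $P_\psi$ on $\{y_0\}\cup[a,b]$ by
$$P_\psi([p,b])=r_0/p-\psi(p)\qquad(a\le p\le b).$$
It has density $r_0/p^2+\psi'(p)$ on $(a,b)$, and atoms at $y_0$ and $b$. Choose $\eta\in(0,1)$ so small that, for every dent, this density and both atoms are at least $\eta$, and $r_0-p\psi(p)>y_0$ on $[a,b]$.

**Rounding.** For nonempty compact $F\subseteq[a,b]$, let $\mathcal D_{F,\psi}$ be the law of a draw from $P_\psi$ rounded down to $F\cup\{y_0\}$. A price $p\in F$ earns $r_0-p\psi(p)$.

For a general price $p$, let $p^+$ be the least point of $F$ that is at least $p$, or $\max F$ if there is none. Then $p^+$ earns at least as much as $p$. So if $\psi$ has a zero in $F$,
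$$\mathrm{opt}=r_0\qquad\text{and}\qquad\mathrm{opt}-r(p)\ge a\,\psi(p^+). \tag{8}$$

**Moves.** We build a dent $\psi=\sum_j\zeta_j$ by making *moves* at increasing scales. Write $\psi_{<j}$ for the sum of the moves before scale $j$.

A move at scale $j$ is specified by a margin $\rho_j>0$ and a cover of $[a,b]$ by $N_j\ge2$ sets, each a union of at most three intervals. These may depend on earlier moves. We require that $N_j$ is nondecreasing along the moves and that $\max\{N_j,1/\rho_j\}\le2^{j/2}$.

Choose a set $E_j$ of the cover that contains $t_{2^j}^+$ with probability at least $1/N_j$ under $\mathcal D_{F,\psi_{<j}}$. Then put
$$\alpha_j=\log(4N_j),\qquad\sigma_j=\frac{c_1}{\sqrt{2^j\rho_j\alpha_j}},\qquad\zeta_j(p)=\sigma_j\big(\rho_j-\operatorname{dist}(p,E_j)\big)_+ .$$
A sequence of moves is *legal* if every partial sum has a zero in $F$. By compactness, $\psi$ then has one too.

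**Lemma 10 (Change of Measure).** There is $c_1>0$, depending only on $y_0,r_0,a,b,\eta$, such that the following holds for every legal sequence. The sum $\psi$ and all partial sums are dents. Moreover, let a move be made at scale $j$, and consider an event determined by $2^j$ samples and independent randomness. If it has probability at least $1/(2N_j)$ under $P_{\psi_{<j}}$, then it has probability at least $1/(11N_j)$ under $P_\psi$.

*Proof.* We have $\|\zeta_i'\|_\infty\le c_12^{-i/4}$ and $\|\zeta_i'\|_2^2\le6c_1^2\,2^{-i}/\alpha_i$. The first bound shows that all the sums are dents if $c_1$ is small.

Put $n=2^j$, $\alpha=\alpha_j=O(j)$ and $\zeta=\sum_{i\ge j}\zeta_i$. Summing geometric series gives
$$\alpha\|\zeta'\|_\infty\le Cc_1,\qquad\alpha n\|\zeta'\|_2^2\le Cc_1^2.$$
Since $\zeta$ has a zero, $\|\zeta\|_\infty\le\sqrt{b-a}\,\|\zeta'\|_2$. This controls the change in the two atoms.

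Let $u=dP_{\psi_{<j}}/dP_\psi-1$. The density and atoms of $P_\psi$ are at least $\eta$. So for small $c_1$,
$$3\alpha\|u\|_\infty\le1,\qquad9\alpha n\,\mathbb E_\psi u^2\le1.$$
Using $\mathbb E_\psi u=0$, $\alpha\ge1$, and $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$\mathbb E_{\psi_{<j}}(1+u)^{2\alpha}=\mathbb E_\psi(1+u)^{2\alpha+1}\le\mathbb E_\psi e^{(2\alpha+1)u}\le1+9\alpha^2\,\mathbb E_\psi u^2\le e^{\alpha/n}.$$
By Markov's inequality, the likelihood ratio of $n$ samples exceeds $e$ with probability at most $e^{-\alpha}=1/(4N_j)$ under $P_{\psi_{<j}}$. Hence the event has probability at least $1/(4eN_j)\ge1/(11N_j)$ under $P_\psi$. ∎

On $E_j$ we have $\psi\ge\sigma_j\rho_j$. Combining (8) with Lemma 10, the single distribution $\mathcal D_{F,\psi}$ satisfies
$$2^{j/2}\epsilon_{2^j}\ge\frac{c\sqrt{\rho_j}}{N_j\sqrt{\log(4N_j)}}\qquad\text{at every scale with a move}, \tag{9}$$
where $c=ac_1/11$.

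In Sections 5.2 and 5.3 we take $y_0=\min X$ and $F\subseteq X\cap[a,b]$, so that $\mathcal D_{F,\psi}\in\mathbb D(X)$. The set $X\setminus\{y_0\}$ is a countable union of sets $X\cap[a,b]$ with $a>y_0$. Thus, if $X$ has Hausdorff or packing dimension above some $\kappa>0$, or is uncountable, we can choose $a,b$ so that $X\cap[a,b]$ has the same property.

### 5.2 Hausdorff Dimension

*Proof that $\beta_{\rm io}(X)\le\Gamma(\dim_{\rm H}X)$.* There is nothing to prove in dimension zero. Let $0<\kappa<\dim_{\rm H}X$. Choose $F=X\cap[a,b]$ with $\dim_{\rm H}F>\kappa$, and let $\nu$ be a Frostman measure on $F$.

Make a move at every scale $j\ge j_0$, with
$$N_j=\lceil j\log^2j\rceil,\qquad\rho_j=N_j^{-1/\kappa}.$$
The cover consists of $N_j$ intervals of equal $\nu$-measure, which exist because $\nu$ has no atoms.

The set where $\zeta_j>0$ has $\nu$-measure at most $(1+2C)/N_j$. For large $j_0$, the requirements on $N_j$ and $\rho_j$ hold and these measures sum to less than one. So the sequence is legal. By (9),
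$$2^{j/2}\epsilon_{2^j}\ge j^{-\Gamma(\kappa)-o(1)}\qquad\text{for all large }j.$$
Given $n$, take $j=\lceil\log_2n\rceil$ and use $\bar\epsilon_n\ge\epsilon_{2^j}$. For every $\beta>\Gamma(\kappa)$, inequality (1) then fails at all large $n$. Let $\kappa\uparrow\dim_{\rm H}X$. ∎

### 5.3 Packing Dimension and Uncountable Sets

*Proof that $\beta_{\rm aa}(X)\le\Gamma(\dim_{\rm P}X)$.* Let $0<\kappa<\dim_{\rm P}X$, and choose $X'=X\cap[a,b]$ with $\dim_{\rm P}X'>\kappa$. Remove from $X'$ every open interval $U$ with rational endpoints and $\dim_{\rm P}(X'\cap U)\le\kappa$. The removed part has packing dimension at most $\kappa$. So the remaining compact set $F$ is nonempty, and
$$\overline{\dim}_{\rm B}(F\cap U)\ge\dim_{\rm P}(F\cap U)>\kappa$$
for every open interval $U$ that meets $F$.

We proceed in rounds. At the start of a round, the current dent vanishes on a relatively open interval $U\subseteq[a,b]$ that meets $F$. By the displayed bound, for arbitrarily large $N$ there are points $x_1,\dots,x_N\in F\cap U$ at mutual distance at least $4N^{-1/\kappa}$.

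Choose such an $N$ so large that $N/2$ exceeds all earlier scales and cover sizes, and that $N^{1/\kappa}\le2^{N/4}$. Cover $[a,b]$ by the $N$ Voronoi intervals of these points. Make a move with this cover and margin $N^{-1/\kappa}$ at each scale $N/2\le j<N$.

Fewer than $N$ moves are made, so the interval of some $x_i$ is never chosen. That point is at distance at least twice the margin from all the other Voronoi intervals. The dent therefore still vanishes near $x_i$, and the next round can begin. In particular the sequence is legal.

By (9), $2^{j/2}\epsilon_{2^j}\ge N^{-\Gamma(\kappa)-o(1)}$ throughout each round. Fix $\beta>\Gamma(\kappa)$. In every late round, (1) fails for all $2^{N/2}\le n\le2^{N-1}$. The exceptions thus have upper logarithmic density at least $1/2$. Letting $\kappa\uparrow\dim_{\rm P}X$ completes the proof of Theorem 2. ∎

*Proof of the lower bound in Theorem 1.* Choose an uncountable $X\cap[a,b]$, and let $F$ be a nonempty perfect subset of it. Run the same rounds with $N=2$. In each round, pick two points of $F\cap U$, let the margin $\rho$ be a quarter of their distance, and make a single move.

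Since $R(n)=o(n^{-1/2})$, the scale $j$ of this move can be chosen so large that $1/\rho\le2^{j/2}$ and the right side of (9) exceeds $2^{j/2}R(2^j)$. ∎

### 5.4 One Accumulation Point

*Proof of Theorem 4.* Take $y_0=0$, $r_0=1/4$ and $F=[a,b]=[1/2,1]$. We make a move at every large scale while slowly confining the optimal prices to one point. Each abandoned region is replaced by finitely many atoms, too fine to affect the earlier moves.

**Shrinking the optimal set.** Put
$$N_j=\lceil j\log^2j\rceil,\qquad\rho_j=1/N_j,\qquad s_j=\sum_{i\ge j}5/N_i.$$
Before scale $j$, we maintain a closed interval $I$ in which the zeros of $\psi_{<j}$ have Lebesgue measure greater than $s_j$. Start with $I=[a,b]$ at a sufficiently large scale.

At scale $j$, first replace $I$ by one of its closed halves if this preserves the invariant. Then make a move with the cover consisting of the sets $E\cup([a,b]\setminus I)$, where $E$ ranges over the $N_j$ equal subintervals of $[a,b]$. The move removes zeros of measure at most $5/N_j$ from $I$. So the invariant persists and the sequence is legal.

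While $I$ is unchanged, the surplus of this measure over $s_j$ does not decrease. Since $s_j\to0$, the interval is halved infinitely often. It shrinks to a point $x$, and $\psi(x)=0$ by compactness. All of this holds whichever sets $E_j$ are selected.

**Discretizing.** We also maintain a map $Q$ on values, initially the identity. At scale $j$, we select $E_j$ so that
$$\Pr_{P_{\psi_{<j}}}\big[t_{2^j}(Qv_1,\dots,Qv_{2^j})^+\in E_j\big]\ge1/N_j. \tag{10}$$
If a half of $I$ was discarded at this scale, we modify $Q$ after the move. Cut that half into $m$ equal open pieces, choose a point in each, and let $Q$ send each piece to its point.

We claim that, for large $m$, the points can be chosen so that the finitely many probabilities (10) created so far change arbitrarily little. Choose the points independently and uniformly. Let $W$ be one of these probabilities after the change, and let $n$ be its sample size.

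Except with probability $O(n^2/m)$, no two samples fall in the same piece. In that case the change has the same law as independently redrawing each affected sample uniformly within its piece. Piecewise averages of a density converge to it in $L^1$, so $\mathbb EW$ tends to the old probability as $m\to\infty$. Changing one chosen point changes $W$ by $O(n/m)$, so the Efron–Stein inequality gives $\operatorname{Var}W=O(n^2/m)$. Chebyshev's inequality and a union bound prove the claim.

We can therefore keep the probability (10) of each earlier scale $i$ strictly above $1/(2N_i)$ at every stage. We also take the pieces created at scale $j$ to have length at most $\sigma_j\rho_j/4$.

**The limit.** Let $Q$ now denote the limiting map, and let $\mathcal D$ be the law of $Qv$ for $v\sim P_\psi$. The support of $\mathcal D$ can accumulate only at $x$. Later modifications affect open sets of vanishing length, so each probability (10) is at least $1/(2N_j)$ for the limiting map. By Lemma 10, under $\mathcal D$ we have $t_{2^j}^+\in E_j$ with probability at least $1/(11N_j)$.

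The map $Q$ changes the sale probability of a price $p$ only if $p$ lies in a piece, and then by at most the mass of that piece. The density of $P_\psi$ is at most $2$, so this mass is at most $\sigma_j\rho_j/2\le\psi(p)/2$, where $j$ is the scale at which the piece was created.

Hence $x$ is still optimal, and (8) holds with $a/2$ in place of $a$. So (9) holds with $c/2$ in place of $c$, at every large scale. This gives $2^{j/2}\epsilon_{2^j}\ge j^{-3/2-o(1)}$, and the theorem follows as in Section 5.2. ∎

## Appendix A: Concentration Inequality

*Proof of Lemma 5.* Represent the samples by independent uniform variables $U_i$ on $(0,1)$, so that $v_i\ge p$ exactly when $U_i\le q(p)$. Let $G$ be the empirical distribution function of the $U_i$, and put $B(u)=G(u)-u$. Then $\hat r(p)=p\,G(q(p))$.

**Oscillation bound.** For an interval $J\subseteq[0,1]$, write $\operatorname{osc}_JB=\sup_JB-\inf_JB$. For $0\le t\le1/3$, we have
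$$\mathbb E\exp(tm\operatorname{osc}_JB)\le4\exp(16t^2m|J|). \tag{11}$$
To see this, let $N$ count the $U_i$ in $J$, and let $(S_k)$ be an independent simple random walk. The oscillation is at most twice the largest deviation of $B$ from its value at the left endpoint. Symmetrization, followed by Lévy's maximal inequality, bounds the left side of (11) by
$$\mathbb E e^{4t\max_{k\le N}|S_k|}\le2\,\mathbb Ee^{4t|S_N|}\le4\,\mathbb Ee^{8t^2N}\le4\exp\big(m|J|(e^{8t^2}-1)\big).$$
Since $8t^2\le1$, this proves (11).

**Localization.** If $x=0$, then $\delta=0$ and $\hat r$ vanishes on $A$, so the lemma is immediate. Assume $x>0$, and set
$$h=\frac{\delta+w}{x},\qquad J=[q(x)-h,\,q(x)+h]\cap[0,1],\qquad u_p=\max\{q(p),\,q(x)-h\}.$$
We use the identity
$$pu-r(x)=(p-x)u+x(u-q(x)).$$
Let $p\in A$. Taking $u=q(p)$ shows that $x(q(p)-q(x))\le w$, so $u_p\in J$. Also $pu_p\le r(x)-\delta$. This is the hypothesis if $u_p=q(p)$, and it follows from the identity otherwise.

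Since $\hat r(p)\le p\,G(u_p)$, we obtain
$$\hat r(p)-\hat r(x)\le-\delta+(p-x)B(u_p)+x\big(B(u_p)-B(q(x))\big)\le-\delta+w\operatorname{osc}_{[0,1]}B+x\operatorname{osc}_JB .$$

**Conclusion.** Put $\lambda=1/(mT)=(mw)^{-1/2}\le1/128$. By Cauchy–Schwarz and (11), the expectation in the lemma is at most
$$4\exp\big(-\delta/T+32\lambda^2m(w^2+x^2|J|)\big).$$
We have $w^2+x^2|J|\le3w+2\delta$. The exponent is therefore at most $96-(1-64\lambda)\delta/T\le96-\delta/(2T)$. The lemma follows with $C_0=4e^{96}$. ∎
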